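# On the Statistical Value of a Buffer in Online Learning with Pairwise Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many i.i.d. examples a buffer of $s$ stream points is worth to an online learner with a pairwise loss. When the stream is fixed in advance, the answer is $s$. For every finite family of bounded losses, the optimal long-run all-pairs regret per round lies between $1/e$ and $1$ times the minimax excess risk of batch learning from $s$ examples. The upper bound needs neither convexity nor uniform convergence, and the lower bound holds for every algorithm with memory for $s$ points.

We then show that this equivalence fails when the stream reacts to the learner's hypotheses. Every binary class of Littlestone dimension $D$ then requires $\Omega(\sqrt D)$ points. Finally, we give an algorithm for which $(\log N)^{1/2+o(1)}$ points suffice on every class of $N$ hypotheses with bounded VC dimension. The exponent $1/2$ is optimal.

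## 1. Introduction

In ranking, metric learning and link prediction, a training example is formed from two data points. A ranker $h$, for instance, is charged when it scores a negative point above a positive one. An online learner for such a problem pays for pairing each new point with all earlier points. Since it cannot keep them all, it usually works with a buffer of $s$ points (Zhao et al., 2011).

Wang et al. (2012) and Kar et al. (2013) developed generalization bounds for online pairwise learning. Kar et al. also gave a policy that keeps $s$ independent uniform samples of the past. They pointed out that this does not make the buffer an unbiased test set, because the hypothesis was trained on the same points. Their regret bound pays for this reuse through uniform convergence, and so contains a Rademacher average. Later work avoids large buffers under additional assumptions, such as an i.i.d. stream (Yang et al., 2021) or smooth losses and controlled variance (AlQuabeh et al., 2024).

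This leaves a basic question about the buffer itself. *A buffer is a sample that is reused in every round. Is it as good as a sample of the same size that is used once?* Uniform convergence does not decide this, since many problems can be learned from far fewer examples than uniform convergence requires.

We show that on a fixed stream, reuse is free in the long run. Any batch learner can be turned into an online learner whose regret per round tends to the batch learner's worst-case excess risk on $s$ examples. No other use of the same memory improves on the best batch learner by more than a factor $e$.

The answer changes if the stream can depend on earlier hypotheses, as when users respond to a deployed ranker. The hypotheses gradually reveal the buffer, and later points can be chosen so that the buffer says nothing about them. We determine the worst-case cost of this effect for classes of a given size and bounded VC dimension.

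Our main tool for the adaptive case is a Fisher information bound for Gibbs selection from a VC class. It shows that an approximate maximizer among $e^r$ candidates can be published at about the cost of $r$ noisy yes/no answers, where the usual sensitivity analysis charges $r^2$. A chaining argument then ensures that selections of this size make progress proportional to $r$.

**Our Contributions:**

(a) We characterize the long-run regret of a finite buffer on fixed streams, for every finite loss family and every $s$, up to a factor $e$.

(b) We show that, in the worst case, arbitrary memory for $s$ points reveals no more than $s$ sampled points do.

(c) We prove an $\Omega(\sqrt D)$ buffer lower bound on adaptive streams for every class of Littlestone dimension $D$.

(d) We give an algorithm for adaptive streams that uses $(\log N)^{1/2+o(1)}$ points on every class of bounded VC dimension.

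## 2. Problem Setup

Let $\mathcal H$ be a finite set of hypotheses that the learner may output, and let $\mathcal C\subseteq\mathcal H$ be the nonempty class it competes with. Let $\mathcal F$ be a finite family of functions $\mathcal H\to[0,1]$. We assume that $\mathcal F$ contains the zero function, which represents an uninformative pair such as two points with the same label in ranking.

We write $\mu(g)$ for the mean of a function $g$ under a distribution $\mu$. We also regard $h$ as the function $f\mapsto f(h)$, so that $P(h)$ is the risk of $h$ under a distribution $P$ on $\mathcal F$. The minimax excess risk of batch learning from $s\ge1$ examples is
$$
\mathcal E(s)=\min_A\max_P\Big\{\mathbb E_{f_1,\dots,f_s\sim P}\,P\big(A(f_1,\dots,f_s)\big)-\min_{h\in\mathcal C}P(h)\Big\},
$$
where $A$ ranges over randomized maps $\mathcal F^s\to\mathcal H$. It is nonnegative because $0\in\mathcal F$.

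A pairwise loss $\ell:\mathcal H\times\mathcal Z\times\mathcal Z\to[0,1]$ has *type* $\mathcal F$ if $\ell(\cdot,z,z')\in\mathcal F$ for all $z,z'$. In round $t=2,\dots,n$ the learner commits to $h_{t-1}$ and then receives $z_t$. As in Kar et al. (2013), the penalty and the *all-pairs regret* are
$$
\hat{\mathcal L}_t(h)=\frac1{t-1}\sum_{\tau<t}\ell(h,z_t,z_\tau),\qquad
\mathfrak R_n=\sum_{t=2}^n\hat{\mathcal L}_t(h_{t-1})-\min_{h\in\mathcal C}\sum_{t=2}^n\hat{\mathcal L}_t(h).
$$
A stream is *oblivious* if it is fixed in advance. It is *adaptive* if $z_t$ may depend on the hypotheses $h_1,\dots,h_{t-2}$ already scored. The adversary never sees the learner's memory or coins.

**Memory.** Take $\mathcal Z=\{0,1\}^b$. A learner has *room for $s$ points* if it carries at most $(s+\frac12)b$ bits from one round to the next. It knows $\ell$, $n$ and the current time, has a read-only random tape, and may compute without restriction. Define
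$$
\mathcal V_{\rm obl}(s)=\limsup_{b\to\infty}\ \limsup_{n\to\infty}\ \max_{\ell\text{ of type }\mathcal F}\ \inf_{\text{learner}}\ \sup_{\text{stream}}\ \frac{\mathbb E\,\mathfrak R_n}{n},
$$
where learners have room for $s$ points and streams are oblivious. Define $\mathcal V_{\rm ad}(s)$ in the same way with adaptive streams. The limit in $b$ makes stream points the resource being counted. Storage for hypotheses and losses is negligible in comparison.

**Reservoir learners.** Our algorithms need much less freedom than this. They keep $s$ slots. At the end of round $t\ge1$, each slot is independently overwritten by $z_t$ with probability $1/t$. This is the update of the RS-x policy of Kar et al., applied from the first round.

To take a *record* from a slot during a set of rounds, the learner picks one of those rounds $t$ uniformly and stores $\ell(\cdot,z_t,\zeta)\in\mathcal F$, where $\zeta$ is the current content of the slot. All these choices are independent. A *reservoir learner* sees the stream only through records, and its storage outside the slots is independent of $n$ and $b$. It therefore has room for $s$ points when $b$ is large.

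Section 3 treats oblivious streams and Section 4 treats adaptive streams. Section 5 gives examples, and Section 6 presents the algorithm for adaptive streams. All proofs are in the appendices.

## 3. Batch to Online Conversion Bounds for Oblivious Streams

Suppose we cut the rounds into blocks and take one record from each slot in a block. On a fixed stream these records are i.i.d., and their mean is the average penalty of the block. A batch learner therefore finds a good hypothesis for that block, but only after the block has ended.

We play that hypothesis during the next block. At a randomly chosen time scale, adjacent blocks of any bounded sequence have similar averages, so the delay costs little.

**Lemma 1.** *For every $n\ge3$ there is a reservoir learner with $s$ slots such that, for every loss of type $\mathcal F$ and every oblivious stream,*
$$
\frac{\mathbb E\,\mathfrak R_n}{n-1}\le\mathcal E(s)+\sqrt{\frac{2|\mathcal F|}{\log_2(n-1)}}+\frac3{\sqrt{n-1}}.
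$$

A converse must handle learners that store fragments of many points, or arbitrary functions of them. We reduce all such learners to the following game.

**The sample game.** There are $m$ individuals and $K$ phases. At the start, the player secretly chooses a set $I\subseteq[m]$ with $|I|\le s$. In phase $j$:

1. The adversary chooses $c^j\in\mathcal F^m$, using its own coins and the player's earlier answers.
2. The player sees $(c_i^j)_{i\in I}$ and answers with a distribution $q_j$ on $\mathcal H$.

The player may randomize. With $\bar c^j=\frac1m\sum_i c_i^j$, its regret is
$$
\frac1K\Big(\sum_j q_j(\bar c^j)-\min_{h\in\mathcal C}\sum_j\bar c^j(h)\Big).
$$

**Lemma 2.** *If some adversary forces expected regret at least $\rho$ against every player of a sample game, then $\mathcal V_{\rm ad}(s)\ge\rho/e$. If $K=1$, then also $\mathcal V_{\rm obl}(s)\ge\rho/e$. The pairwise loss that witnesses this is symmetric.*

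A game with one phase is essentially a batch learning problem. Combining the two lemmas gives our first main result.

**Theorem 3.** *For every $(\mathcal H,\mathcal C,\mathcal F)$ and every $s\ge1$,*
$$
\frac1e\,\mathcal E(s)\le\mathcal V_{\rm obl}(s)\le\mathcal E(s).
$$

### 3.1 Discussion of the bounds

Theorem 3 replaces the Rademacher term in the conversion of Kar et al. (2013) by a quantity that is also a lower bound. Section 5 gives classes on which the Rademacher term is constant while $\mathcal E(s)$ is small. The lower bound covers stream-aware buffer policies as well as sketches.

The comparison has limits. The bound of Kar et al. holds with high probability and is useful at moderate horizons. Lemma 1 holds in expectation and can need a horizon exponential in $|\mathcal F|$. Our lower bounds also choose the worst loss of type $\mathcal F$, and a particular loss may admit better sketches.

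The random time scale comes from selective prediction (Drucker, 2013). Qiao and Valiant (2019) combined it with empirical risk minimization on a fully observed window. Here it lets us run an arbitrary batch learner on a buffer that cannot be refreshed.

Lemma 2 uses encrypted queries, following Hardt and Ullman (2014), and the partition argument of Göös et al. (2017). Its closest predecessor is due to Kaplan et al. (2021). They used bounded-storage encryption to separate adaptive from oblivious streaming on a specially constructed estimation problem. Liberty et al. (2016) showed that sampling is essentially optimal for itemset frequencies. Lemma 2 applies to every loss family and preserves the number $s$ exactly.

## 4. Regret Bounds for Adaptive Streams

We now turn to binary classification of pairs. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, and let $\mathcal F$ consist of $0$ and the losses $h\mapsto\mathbf 1[h(x)\ne y]$. Write $N=|\mathcal C|\ge2$, and let $v$ be the VC dimension of $\mathcal C$. Let $v^*$ be the VC dimension of $\mathcal F$ as a class of functions on $\mathcal C$. It satisfies $v^*<2^{v+1}$ (Assouad, 1983).

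The Littlestone dimension $D$ is the largest depth of a complete binary tree, with nodes labeled by instances, in which every path of labels is realized by a member of $\mathcal C$. We have $v\le D\le\log_2N$.

Classical VC theory gives $\mathcal E(s)=\Theta(\min\{1,\sqrt{v/s}\})$ (Anthony and Bartlett, 1999). By Theorem 3, the buffer needed on oblivious streams therefore depends only on $v$. On adaptive streams it must also grow with $D$.

**Theorem 4.** *For every binary class and every $s\ge1$,*
$$
\mathcal V_{\rm ad}(s)\ge\frac1{350}\min\Big\{1,\frac{\sqrt D}{s}\Big\}.
$$

The adversary walks down a Littlestone tree, so that the learner must consult its stored points at every step. It identifies those points by their correlation with the learner's predictions, and then makes them uninformative.

Our second main result gives a matching exponent.

**Theorem 5.** *For every binary class and every $\varepsilon\in(0,1]$, a reservoir learner witnesses $\mathcal V_{\rm ad}(s)\le\varepsilon$ with*
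$$
s=\tilde O\Big(\frac{v\sqrt{v^*\log N}}{\varepsilon^4}\Big).
$$
*The learner outputs only members of $\mathcal C$. The notation $\tilde O$ hides a fixed power of $\log(2v^*\log_2N/\varepsilon)$.*

A class of $N$ thresholds has $v=1$ and $D=\lfloor\log_2N\rfloor$. Hence, for fixed $v\ge1$ and fixed $\varepsilon<1/350$, the worst-case buffer size over classes with $N$ members and VC dimension at most $v$ is
$$
(\log N)^{1/2+o(1)}.
$$
The same answer holds for each such class with $D=\Omega(\log N)$.

### 4.1 Discussion of the bounds

Alon et al. (2021) showed that the Littlestone dimension governs uniform sampling against an adversary who sees the sample. Our adversary sees only hypotheses, so the learner controls what is disclosed. Theorem 4 adapts the interactive fingerprinting argument of Steinke and Ullman (2015) to regret on an arbitrary Littlestone tree.

At constant accuracy, exponential weights needs order $\log N$ updates. Spending a fresh slot on each update, in the manner of sketch switching (Ben-Eliezer et al., 2020), uses order $\log N$ slots. Protecting the slots by differential privacy (Hassidim et al., 2020) saves a square root in the number of updates. However, each update here is a function on $N$ hypotheses, and generic methods charge a further power of $\log N$ to release it. Theorem 5 shows that, for bounded VC dimension, an average update costs only $\operatorname{polyloglog}N$ times as much as one noisy bit.

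## 5. Applications

We now apply the results to specific problems. In the first two, the instance and label sets are finite. Examples with zero loss can be discarded, which changes the quoted batch rates by at most constant factors.

**Multiclass relation prediction.** Each pair of points determines an instance and a label, and the learner may output any predictor. If $\mathcal C$ has Daniely–Shalev-Shwartz dimension $d$, the learner of Brukhim et al. (2022) has excess risk $\tilde O(\sqrt{d^{3/2}/s})$. Theorem 3 gives the same bound for $\mathcal V_{\rm obl}(s)$, with no dependence on the number of labels.

Uniform convergence cannot give this. Following Daniely et al. (2015), for $A\subseteq[k]$ let $h_A(x)=A$ if $x\in A$ and $h_A(x)=*$ otherwise. On examples labeled $*$, these hypotheses realize every loss pattern. The worst-case Rademacher average is thus bounded below by a constant for all $s\le k$. On the other hand, some empirical risk minimizer is either $h_\emptyset$ or is named by one label in the sample. Sample compression (David et al., 2016) gives $\mathcal E(s)=O(\sqrt{\log(2s)/s})$ for every $k$.

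**Aggregation of similarity scores.** Suppose that $N$ similarity functions with values in $[0,1]$ are compared under square loss, and that the learner may output any predictor with values in a grid of mesh $1/s$. Progressive mixtures have expected excess risk $O(\log N/s)$ (Audibert, 2009). Hence $\mathcal V_{\rm obl}(s)=O(\log N/s)$. Fast rates survive because our conversion adds no term of order $1/\sqrt s$.

**Linear comparison rules.** Let $\mathcal C$ consist of the rules $\operatorname{sign}\langle w,\phi(z,z')\rangle$ with $w\in\{-G,\dots,G\}^d$ and $d\ge2$. Then $v,v^*\le d+1$ and $\log N=O(d\log G)$. The class contains $G$ thresholds, so $D\ge\lfloor\log_2G\rfloor$.

Fix $d$ and a small target regret, and take the worst case over the features and labels of pairs. A constant buffer suffices on oblivious streams, while the right size on adaptive streams is $(\log G)^{1/2+o(1)}$. The buffer thus grows as the square root of the number of bits in a weight. The upper bounds include linear ranking under the zero-one AUC loss. We do not claim the lower bound for that particular feature map.

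## 6. Exponential Weights with a Concealed Buffer

This section describes the algorithm of Theorem 5. It draws hypotheses from distributions that depend only on a *transcript* of messages computed from the buffer. We call an object *public* if it is determined by the transcript. The aim is to make the transcript nearly independent of a typical slot.

At the start, the learner draws secret weights $\theta_1,\dots,\theta_s$, each the square of an independent uniform variable on $[0,1]$. Put $\omega_i=\theta_i/\sum_j\theta_j$, and call $\theta$ *regular* if $\sum_i\theta_i\ge s/4$. Setting $\theta_i=0$ will remove slot $i$ from the algorithm, so derivatives in $\theta_i$ measure the influence of that slot. For an output with law $Q_\theta$, its Fisher information about $\theta_i$ is
$$
\mathcal J_i=\sum_y\frac{(\partial_{\theta_i}Q_\theta(y))^2}{Q_\theta(y)}.
$$

The records and the weights affect the transcript only through the following procedure.

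> **Algorithm 1: SELECT**
>
> *Input:* a finite indexed family $\mathcal G$ of functions from a finite set $\Omega$ to $[-1,1]$, a distribution $\mu_i$ on $\Omega$ for each slot, and an accuracy $\kappa\in(0,1]$.
>
> 1. Set $w=24\ln(2|\mathcal G|)/\kappa^2$.
> 2. For each $i$, draw a $\operatorname{Poisson}(\theta_iw/s)$ number of independent points from $\mu_i$. Pool them into a multiset $S$.
> 3. Publish $\hat g\in\mathcal G$ with probability proportional to $\exp(S(\hat g))$, where $S(g)=\sum_{x\in S}g(x)$.

**Lemma 6.** *Suppose that $d\ge1$ and that $\mathcal G$ has at most $(k+1)^d$ distinct restrictions to any $k$ points. Put $\mu=\sum_i\omega_i\mu_i$.*

*(i) If $\theta$ is regular, then $\mathbb E\,\mu(\hat g)\ge\max_g\mu(g)-\kappa$.*

*(ii) For all $\theta\in[0,1]^s$ and all $\mu_i$, we have $\sum_i\theta_i\mathcal J_i\le c\,dw\ln(w+2)/s$, where $c$ is an absolute constant.*

We call $dw\ln(w+2)$ the *cost* of the call. It is nearly linear in $\ln|\mathcal G|$. The number of draws $w$ may be much larger than $s$.

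Step 3 is the exponential mechanism (McSherry and Talwar, 2007). Averaging stability over sample points follows Feldman and Steinke (2018). The closest result to part (ii) is that of Blanc (2023), who charges a subsampling query its sample size times its number of possible outputs. For Gibbs selection, Lemma 6 replaces the number of outputs by $d\ln(w+2)$. Its proof uses a ghost sample, as do the information bounds of Steinke and Zakynthinou (2020).

The next step publishes an approximation to a whole risk function. For distributions on $\mathcal F$, write $\|\lambda-\nu\|_{\mathcal C}=\max_{h\in\mathcal C}|\lambda(h)-\nu(h)|$.

**Lemma 7.** *Let $U\subseteq\mathcal F$ be public, let $\Lambda=2+\ln|U|$, and let $\gamma\in(0,1]$. Let slot $i$ hold a distribution $\nu_i$ on $U$, and put $\nu=\sum_i\omega_i\nu_i$. There is a procedure SUMMARIZE that accesses the slots only through SELECT and publishes a distribution $\bar\lambda$ on $U$. If $\theta$ is regular, then*
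$$
\mathbb E\|\bar\lambda-\nu\|_{\mathcal C}\le\gamma .
$$
*For every $\theta$, its expected total cost is at most $v^2\Lambda\gamma^{-4}\operatorname{polylog}(v\Lambda/\gamma)$.*

Private multiplicative weights (Hardt and Rothblum, 2010) would make about $\Lambda$ selections, each of cost about $\Lambda$. We instead split hypotheses into differences between successive nets, a form of chaining also used in online prediction (Cesa-Bianchi and Lugosi, 1999). At scale $r$ there are $e^{O(vr)}$ differences, each supported on a set of mass $O(e^{-r})$. The small support permits an update $r$ times larger, so this scale is needed only once in about $r$ steps.

The online algorithm arranges summaries on a binary tree, as in continual private release (Dwork et al., 2010). Set $\eta=\varepsilon/5$. Let $K$ be the least power of two with $K\ge\max\{2,\eta^{-2}\ln N\}$, and put $\gamma=\eta/\log_2K$. Cut the rounds into $K$ equal blocks, playing any member of $\mathcal C$ in the fewer than $K$ rounds left at the end. Run Algorithm 2 on all $K$ blocks with $\pi$ uniform on $\mathcal C$.

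> **Algorithm 2: PLAY$(W,\pi)$**
>
> *Input:* an interval $W$ of blocks and a public distribution $\pi$ on $\mathcal C$.
>
> 1. If $W$ is a single block, draw a fresh $h\sim\pi$ in each of its rounds, take one record from each slot, and return.
> 2. Split $W$ into halves $W_0,W_1$ of $r$ blocks each. Run PLAY$(W_0,\pi)$.
> 3. Choose a smallest $U\subseteq\mathcal F$ such that every $f\in\mathcal F$ has a representative $u\in U$ with $\pi(f\ne u)\le\gamma e^{-2\eta r}$.
> 4. Let $\nu_i$ be the empirical distribution of the representatives of slot $i$'s records from $W_0$. Obtain $\bar\lambda$ from SUMMARIZE with accuracy $\gamma$.
> 5. Run PLAY$(W_1,\pi')$, where $\pi'(h)\propto\pi(h)\exp(-\eta r\bar\lambda(h))$.

A summary of $r$ blocks costs about $r$, so the total cost is nearly linear in $K$. Appendix G shows that the algorithm has low regret on its own records. It then shows that the true regret per round is larger by only $O(\sqrt{\text{total cost}}/s)$.

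## 7. Conclusion

On fixed streams, a buffer of $s$ points has the value of $s$ i.i.d. examples, for every finite loss family. On adaptive streams, the learner must also conceal its buffer. For classes of bounded VC dimension this raises the worst-case buffer size from a constant to $(\log N)^{1/2+o(1)}$.

Three questions remain. We do not know whether $\log N$ can be replaced by $D$ in Theorem 5, so our adaptive bounds do not match when $D$ is much smaller than $\log N$. They also do not match in their dependence on $\varepsilon$. Finally, our results are information-theoretic, and it would be useful to obtain them with efficient algorithms and, in Lemma 1, at polynomial horizons.

## A. Proof of Lemma 1

Renumber the scored rounds as $1,\dots,T$, where $T=n-1$. Let $P_t$ be the distribution on $\mathcal F$ obtained by pairing the point of round $t$ with a uniform earlier point. The penalty in round $t$ is $P_t(h)$.

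Put $L=\lfloor\frac12\log_2T\rfloor+1$. Draw $w$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$, so that $w\le\sqrt T$. Then draw an offset uniformly from $\{0,\dots,w-1\}$. After skipping that many rounds, form as many consecutive blocks of length $w$ as fit.

In each block, take one record from each slot. Apply an optimal batch learner to the records and play its output throughout the next block. In the remaining rounds, of which there are at most $3w$, play arbitrarily.

Given the blocks, the records of block $j$ are i.i.d. with law $\bar P_j$, the average of $P_t$ over that block. For every $h^*\in\mathcal C$, the output $\hat h_j$ therefore satisfies
$$
\mathbb E\,\bar P_{j+1}(\hat h_j)\le\bar P_j(h^*)+\mathcal E(s)+\tfrac12\|\bar P_{j+1}-\bar P_j\|_1 .
$$
Since losses are nonnegative, summing gives
$$
\mathbb E\,\mathfrak R_n\le T\mathcal E(s)+3\sqrt T+\frac{\sqrt{|\mathcal F|}}2\,\mathbb E\Big[w\sum_j\|\bar P_{j+1}-\bar P_j\|_2\Big].\tag{1}
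$$

Extend $P_t$ periodically with period $T$. Put $a_w(t)=\frac1w\sum_{u=0}^{w-1}P_{t+u}$ and $E_w=\frac1T\sum_{t=1}^T\|a_w(t)\|_2^2\in[0,1]$. Since $a_{2w}(t)$ is the midpoint of $a_w(t)$ and $a_w(t+w)$, the parallelogram identity gives
$$
\frac1T\sum_{t=1}^T\|a_w(t+w)-a_w(t)\|_2^2=4(E_w-E_{2w}).
$$
The right side telescopes over the $L$ values of $w$, so its mean is at most $4/L$.

Given $w$, each round starts a block with probability at most $1/w$. By Cauchy–Schwarz, the expectation in (1) is at most $2T/\sqrt L$. The lemma follows from $L>\frac12\log_2T$. ∎

## B. Proof of Lemma 2

The parameters $m,K,s$ and $\mathcal F$ are fixed throughout, and $b$ is large.

**The loss.** Put $k=b-1-\lceil\log_2m\rceil$. Fix $a\ge1$ and a surjection $\operatorname{dec}:\{0,1\}^a\to\mathcal F$, with a right inverse $\operatorname{enc}$.

We use a standard family of hash functions $g:\{0,1\}^k\to\{0,1\}^a$. Work in the field of size $2^r$, where $r=a+2\lceil\log_2k\rceil$. Let $p_x$ be the polynomial whose coefficients are the bits of $x$. For independent uniform field elements $\alpha,\beta$, let $g(x)$ be the first $a$ bits of $\beta p_x(\alpha)$. Distinct polynomials agree at $\alpha$ with probability at most $1/k$, so
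$$
\Pr[g(x)=g(x')]\le2^{-a}+1/k\qquad(x\ne x').\tag{2}
$$

A *key point* is $(0,i,x)$ with $i\in[m]$ and $x\in\{0,1\}^k$. A *query point* is $(1,(g_i,u_i)_{i\le m})$ with hash functions $g_i$ and strings $u_i\in\{0,1\}^a$. It takes $O(\log b)$ bits and is padded to length $b$. The loss of a key point with a query point, in either order, is $\operatorname{dec}(u_i\oplus g_i(x))$. All other pairs have loss zero.

**The stream.** Draw $X=(X_1,\dots,X_m)$ uniformly. In the first $n_0=m\lfloor n/(em)\rfloor$ rounds, present each key point $(0,i,X_i)$ equally often. These rounds have zero penalty.

Give each later round $t$ the weight $n_0/(t-1)\le1$. The total weight is $M=(1+o(1))n/e$ as $n\to\infty$. Split these rounds into $K$ consecutive phases, each of weight within $1$ of $M/K$.

In phase $j$, obtain $c^j$ from the adversary of the sample game. Draw independent hash functions $g^j_i$, and repeatedly present the query point with
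$$
u_i^j=\operatorname{enc}(c_i^j)\oplus g_i^j(X_i).
$$
The penalty in a round of this phase is its weight times $\bar c^j$. At the end of the phase, report to the adversary the weighted empirical distribution $q_j$ of the hypotheses scored in it. Then $\mathfrak R_n$ is within $2K$ of $M$ times the regret of $q_1,\dots,q_K$ in the game.

It remains to show that the law of $(c^j,q_j)_{j\le K}$ is within total variation distance $o(1)$ of the law produced by a legal player. From here on, $o(1)$ refers to $b\to\infty$ and is uniform in $n$ and in the learner.

**Partitioning the keys.** Fix the learner's random tape. Its state after round $n_0$ is a function of $X$. For large $b$, this function takes at most $2^{(s+5/8)k}$ values.

Put $\delta=1/(8(s+1))$, and cut each fiber of this function into cells as follows. While the remaining part $E$ has at least $2^{mk-(s+3/4)k}$ elements, choose an inclusion-maximal $I\subseteq[m]$ for which some value $y$ satisfies
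$$
|\{x\in E:x_I=y\}|\ge2^{-\delta k|I|}|E|.
$$
The empty set satisfies this condition, so $I$ exists. Remove $\{x\in E:x_I=y\}$ from $E$ and declare it a cell.

The probability that $X$ belongs to no cell is at most $2^{-k/8}$. A cell has at most $2^{(m-|I|)k}$ elements, which forces $(1-\delta)|I|\le s+3/4$ and hence $|I|\le s$. By maximality of $I$, every $J$ disjoint from $I$ satisfies
$$
\max_{y'}\Pr[X_J=y'\mid\text{cell}]\le2^{-\delta k|J|}.\tag{3}
$$

**The other keys give uniform pads.** Fix a cell and put $m'=m-|I|$. Let $Z(X)=(g_i^j(X_i))_{i\notin I,\,j\le K}$, a string of $aKm'$ bits. Let $X,X'$ be independent and uniform on the cell, and use the same hash functions for both. By (2), and then by expanding the product and applying (3),
$$
\begin{aligned}
\Pr[Z(X)=Z(X')]&\le\mathbb E\prod_{i\notin I}\Big(\mathbf 1[X_i=X_i']+(2^{-a}+1/k)^K\Big)\\
&\le\Big(2^{-\delta k}+(2^{-a}+1/k)^K\Big)^{m'}=(1+o(1))\,2^{-aKm'}.
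\end{aligned}
$$
Thus the $\chi^2$ divergence of $Z(X)$ from uniform, given the hash functions, has mean $o(1)$. Replacing $Z(X)$ by an independent uniform string changes its joint law with the hash functions by $o(1)$ in total variation.

The cell determines both the learner's state and $X_I$. The rest of the interaction is therefore a function of the tape, the cell, the hash functions, $Z(X)$ and the adversary's coins. So the replacement changes the law of the interaction by $o(1)$.

After the replacement, each $u_i^j$ with $i\notin I$ is uniform and independent of $c^j$ and of the past. A player can generate these strings itself. It can also draw the tape, the cell and the hash functions, and compute $u_i^j$ for $i\in I$ from what it is allowed to see. On the event that there is no cell, it plays arbitrarily. This is a legal player, so its expected regret is at least $\rho$.

Regret in the game lies in $[-1,1]$. Letting $n$ and then $b$ tend to infinity gives $\mathcal V_{\rm ad}(s)\ge\rho/e$. If $K=1$, the random stream does not depend on the learner's outputs, so some fixed stream does at least as well. ∎

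## C. Proof of Theorem 3

The upper bound is Lemma 1. For the lower bound, fix $\xi>0$. Batch learners form a compact convex set, and their expected excess risk is affine in the learner. By the minimax theorem, there is a finitely supported prior on $P$ under which every learner with $s$ examples has expected excess risk at least $\mathcal E(s)-\xi$.

In the game with $K=1$, draw $P$ from this prior and draw $c_1,\dots,c_m$ i.i.d. from $P$. The player sees at most $s$ examples, so it is a batch learner. Given $P$ and $I$, the unseen examples are independent of its answer $q$. Hence
$$
\mathbb E\,q(\bar c)\ge\mathbb E\,\mathbb E_{h\sim q}P(h)-\frac sm,\qquad
\mathbb E\min_{h\in\mathcal C}\bar c(h)\le\mathbb E\min_{h\in\mathcal C}P(h).
$$
The expected regret is at least $\mathcal E(s)-\xi-s/m$. Apply Lemma 2, and let $\xi\to0$ and $m\to\infty$. ∎

## D. Proof of Theorem 4

We give an adversary for the sample game with $K=D$. Put $\beta=\min\{1,\sqrt D/(14s)\}$, and for $|p|<\beta$ put
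$$
u(p)=\frac{1-p^2/\beta^2}{1-p^2}\in[0,1].
$$
Every individual starts *active*, with score zero. Start at the root of a Littlestone tree of depth $D$. In phase $j$, at the node $x_j$, the adversary does the following.

1. It draws $p_j$ uniformly from $(-\beta,\beta)$, and independent signs $y_{j,i}$ with mean $p_j$.
2. It gives each active individual $i$ the loss $\mathbf 1[h(x_j)\ne y_{j,i}]$, and gives the others loss zero.
3. On receiving $q_j$, it puts $a_j=\mathbb E_{h\sim q_j}h(x_j)$ and adds $a_ju(p_j)(y_{j,i}-p_j)$ to the score of each active $i$.
4. It permanently deactivates every individual whose score is at least $4\sqrt D$.
5. It moves to the child labeled $\operatorname{sign}p_j$.

Some $h^*\in\mathcal C$ satisfies $h^*(x_j)=\operatorname{sign}p_j$ for all $j$.

**Individuals in $I$.** Condition on $I$ and on everything before phase $j$, and put $g(p)=\mathbb E[a_j\mid p_j=p]$. The answer depends on $p_j$ only through the signs of the active members of $I$. Differentiating their likelihood gives
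$$
\sum_{i\in I\text{ active}}\mathbb E[a_j(y_{j,i}-p)\mid p_j=p]=(1-p^2)g'(p).
$$
The expected increase in the total score of $I$ is therefore
$$
\mathbb E[(1-p_j^2/\beta^2)g'(p_j)]=\frac2{\beta^2}\,\mathbb E[p_ja_j],
$$
by integration by parts. No score ever exceeds $4\sqrt D+2\le6\sqrt D$. Summing over phases gives
$$
\frac1D\sum_j\mathbb E[p_ja_j]\le\frac{3\beta^2s}{\sqrt D}\le\frac{3\beta}{14}.\tag{4}
$$

**Individuals outside $I$.** Given $I$, the score of such an individual is a martingale whose increments have second moment at most $1$. The score is frozen on deactivation. By Chebyshev's inequality, deactivation has probability at most $1/16$.

Let $\alpha_j$ be the fraction of $[m]$ that is outside $I$ and active in phase $j$. It is independent of $p_j$, and $\mathbb E(1-\alpha_j)\le1/16+s/m$.

**The regret.** The regret against $h^*$ in phase $j$ is
$$
\frac1{2m}\sum_{i\text{ active}}y_{j,i}(\operatorname{sign}p_j-a_j).
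$$
Members of $I$ contribute at least $-s/m$. The expected contribution of the others is
$$
\tfrac12\mathbb E[\alpha_j(|p_j|-p_ja_j)]\ge\tfrac12\mathbb E[|p_j|-p_ja_j]-\mathbb E(1-\alpha_j)\,\mathbb E|p_j|.
$$
Using $\mathbb E|p_j|=\beta/2$ and (4), the expected regret in the game is at least
$$
\frac\beta4-\frac{3\beta}{28}-\frac\beta{32}-\frac{2s}m=\frac{25\beta}{224}-\frac{2s}m .
$$
Apply Lemma 2 and let $m\to\infty$. The theorem follows from $25/(224\cdot14e)>1/350$. ∎

## E. Proof of Lemma 6

The multiplicities of the points $x\in\Omega$ in $S$ are independent Poisson variables with means $m(x)=\frac ws\sum_i\theta_i\mu_i(x)$. Put $M=\sum_xm(x)\le w$. Let $\Pi_S$ be the law of $\hat g$ given $S$, and let $Q=\mathbb E\,\Pi_S$.

**Part (i).** For $0<t\le1$,
$$
\ln\mathbb E\,e^{t(S(g)-M\mu(g))}=M\mu(e^{tg}-1-tg)\le Mt^2 .
$$
Hence $\mathbb E\max_g(S(g)-M\mu(g))\le t^{-1}\ln|\mathcal G|+Mt$. The entropy of $\Pi_S$ is at most $\ln|\mathcal G|$, so $\mathbb E[S(\hat g)\mid S]\ge\max_gS(g)-\ln|\mathcal G|$. Together these give
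$$
\mathbb E\,\mu(\hat g)\ge\max_g\mu(g)-t-\frac{(1+1/t)\ln|\mathcal G|}M .
$$
Take $t=\kappa/2$ and use $M\ge w/4$.

**Part (ii).** We first bound the mutual information $\operatorname{MI}(S;\hat g)$, and then convert this into a bound on Fisher information.

*Step 1: $\operatorname{MI}(S;\hat g)=O(d\ln(w+2))$.* Let $S'$ be an independent copy of $S$. Partition $\mathcal G$ into cells according to the restriction to $S'$. Let $\rho_{S'}$ choose a uniform cell and then a uniform member of it. Let $\Delta$ be the largest number of points of $S$, counted with multiplicity, on which two members of one cell differ.

If $g$ lies in the cell $A$, then
$$
\Pi_S(g)\le\frac{e^{S(g)}}{\sum_{g'\in A}e^{S(g')}}\le\frac{e^{2\Delta}}{|A|}.
$$
Since $\rho_{S'}$ is independent of $S$,
$$
\operatorname{MI}(S;\hat g)\le\mathbb E\operatorname{KL}(\Pi_S\|\rho_{S'})\le2\,\mathbb E\Delta+d\,\mathbb E\ln(|S'|+1).
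$$

Condition on the pooled multiset $S+S'$, and let $k$ be its size. Each of its points belongs to $S$ independently with probability $1/2$. Two restrictions that differ on at least $t$ pooled points agree on $S'$ with probability at most $2^{-t}$. A union bound gives $\Pr[\Delta\ge t\mid S+S']\le(k+1)^{2d}2^{-t}$. Integrating this tail and applying Jensen's inequality yields $\mathbb E\Delta\le2d\log_2(2w+1)+2$. This proves Step 1.

*Step 2: from mutual information to $\chi^2$ divergence.* Let $Q_x=\mathbb E\,\Pi_{S+x}$ be the output law when one extra copy of $x$ is added. Since $|g|\le1$, the ratio $r_x(g)=Q_x(g)/Q(g)$ lies in $[e^{-2},e^2]$.

A Poisson variable $Z$ with mean $m$ satisfies $\mathbb E[ZF(Z)]=m\,\mathbb EF(Z+1)$. Given $\hat g=g$, the expected multiplicity of $x$ in $S$ is therefore $m(x)r_x(g)$.

Apply the inequality $\operatorname{KL}(P'\|P)\ge P'(T)-\ln P(e^T)$ to the conditional and unconditional laws of $S$, with $T(S)=\sum_{x\in S}\ln r_x(g)$. This gives
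$$
\begin{aligned}
\operatorname{KL}\big(\operatorname{law}(S\mid\hat g=g)\,\|\operatorname{law}(S)\big)&\ge\sum_xm(x)\big(r_x(g)\ln r_x(g)-r_x(g)+1\big)\\
&\ge\frac1{2e^2}\sum_xm(x)(r_x(g)-1)^2 .
\end{aligned}
$$
The last step holds because $r\ln r-r+1$ has second derivative at least $e^{-2}$ on $(0,e^2]$. Averaging over $g\sim Q$, we obtain
$$
\sum_xm(x)\chi^2(Q_x\|Q)\le2e^2\operatorname{MI}(S;\hat g).\tag{5}
$$

*Step 3: differentiation.* Differentiating the Poisson probabilities gives
$$
\partial_{\theta_i}Q=\frac ws\sum_x\mu_i(x)(Q_x-Q).
$$
By Jensen's inequality, $\mathcal J_i\le(w/s)^2\sum_x\mu_i(x)\chi^2(Q_x\|Q)$. Therefore
$$
\sum_i\theta_i\mathcal J_i\le\frac ws\sum_xm(x)\chi^2(Q_x\|Q).
$$
Part (ii) now follows from (5) and Step 1. ∎

## F. Proof of Lemma 7

We use two standard facts about a class of binary functions with VC dimension $d\ge1$.

- It has at most $(k+1)^d$ restrictions to any $k$ points (Sauer's lemma).
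- For every distribution and every $\delta\in(0,1]$, it has a subset of size at most $e(d+1)(2e/\delta)^d$ that approximates each member to within disagreement probability $\delta$ (Haussler, 1995).

Regard the members of $\mathcal C$ as binary functions on $U$. This class has VC dimension at most $v$. Put
$$
L=\lceil\log_2\Lambda\rceil,\qquad\alpha=\frac\gamma{12},\qquad\kappa=\frac\gamma{6(L+1)},\qquad T=\Big\lceil\frac{72\Lambda}{\gamma^2}\Big\rceil .
$$

**The chain.** Let $\lambda$ be a public distribution on $U$. For $0\le l<L$, choose a map $p_l:\mathcal C\to\mathcal C$ with range of size $e^{O(v2^l)}$ such that $\lambda(h\ne p_lh)\le\exp(-2^{l+1})$ for all $h$. Put $p_{-1}h=0$ and $p_Lh=h$. By Sauer's lemma, the range of $p_L$ contains $e^{O(v2^L)}$ distinct functions on $U$.

Let $\mathcal G_l=\{\pm(p_lh-p_{l-1}h):h\in\mathcal C\}$. For $0\le l\le L$ and $g\in\mathcal G_l$,
$$
\ln|\mathcal G_l|=O(v2^l),\qquad|g|\le1,\qquad\lambda(g\ne0)\le3\exp(-2^l).\tag{6}
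$$
The differences sum to $h$, so
$$
\|\nu-\lambda\|_{\mathcal C}\le\sum_{l=0}^L\max_{g\in\mathcal G_l}(\nu-\lambda)(g).\tag{7}
$$

**The procedure.** Start with $\lambda$ uniform on $U$, and repeat the following $T$ times.

1. Choose and publish a scale $l\in\{0,\dots,L\}$ with probability $2^{-l-1}$. With the remaining probability, leave $\lambda$ unchanged in this iteration.
2. Call SELECT with accuracy $\kappa$ on $\Omega=U\times U$, with $\mu_i=\nu_i\otimes\lambda$ and the functions $(x,x')\mapsto(g(x)-g(x'))/2$ indexed by $g\in\mathcal G_l$.
3. If it returns $g$, replace $\lambda$ by $\lambda'\propto\lambda\exp(\alpha2^lg)$.

Publish the average $\bar\lambda$ of the distributions at the start of the $T$ iterations.

**Accuracy.** Put $a=\alpha2^l$. By $\ln y\le y-1$, the bound $\alpha\le1/2$, and (6),
$$
\begin{aligned}
\operatorname{KL}(\nu\|\lambda)-\operatorname{KL}(\nu\|\lambda')&=a\nu(g)-\ln\lambda(e^{ag})\\
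&\ge a(\nu-\lambda)(g)-\tfrac12a^2e^a\lambda(g\ne0)\\
&\ge a(\nu-\lambda)(g)-\tfrac32\alpha^24^l\exp(-2^{l-1}).
\end{aligned}
$$
Average over the scale and the selection, using Lemma 6(i), inequality (7), and $\frac34\sum_{l\ge0}2^l\exp(-2^{l-1})<2$. For regular $\theta$, the expected decrease of the divergence in one iteration is at least
$$
\frac\alpha2\Big(\|\nu-\lambda\|_{\mathcal C}-2(L+1)\kappa\Big)-2\alpha^2 .
$$
The divergence starts below $\Lambda$ and stays nonnegative. Summing over iterations and using convexity gives
$$
\mathbb E\|\nu-\bar\lambda\|_{\mathcal C}\le\frac{2\Lambda}{\alpha T}+2(L+1)\kappa+4\alpha\le\gamma .
$$

**Cost.** On $k\ge1$ points of $U\times U$, the family in step 2 has at most $2(2k+1)^{2v}\le(k+1)^{5v}$ restrictions. Lemma 6 thus applies with $d=5v$. At scale $l$ we have $w=O(v2^l/\kappa^2)$. The factor $2^l$ cancels against the probability of that scale, so the expected total cost is
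$$
O\big(T(L+1)\,v^2\kappa^{-2}\ln(v\Lambda/\kappa)\big)\le v^2\Lambda\gamma^{-4}\operatorname{polylog}(v\Lambda/\gamma).\qquad∎
$$

## G. Proof of Theorem 5

The algorithm stores $sK$ records and a finite transcript $Y$, which consists of all scale choices and all outputs of SELECT. It is therefore a reservoir learner. All nets and representatives are chosen by fixed rules. We bound the regret on the records, then the total cost, and finally the true regret.

### G.1 Regret on the records

Let $f_{j,i}$ be the record of slot $i$ in block $j$, and put $B_j=\sum_i\omega_if_{j,i}$. Let $\pi_j$ be the distribution played in block $j$. We claim that for regular $\theta$,
$$
\mathbb E\Big[\frac1K\Big(\sum_j\pi_j(B_j)-\min_{h\in\mathcal C}\sum_jB_j(h)\Big)\,\Big|\,\theta\Big]\le4\eta .\tag{8}
$$

For a call PLAY$(W,\pi)$, put $B_W=\sum_{j\in W}B_j$ and $\Psi(W)=-\eta^{-1}\ln\pi(e^{-\eta B_W})$. At the root, $\Psi\le\min_h\sum_jB_j(h)+\eta^{-1}\ln N$. At a leaf, Hoeffding's lemma gives $\pi_j(B_j)\le\Psi(\{j\})+\eta/8$.

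Now consider an internal call whose halves have $r$ blocks. For functions $A,X:\mathcal C\to[0,r]$, define
$$
\Gamma_A(X)=-\eta^{-1}\ln\pi(e^{-\eta(X+A)}).
$$
Its derivative in $X$ is expectation under a distribution whose density with respect to $\pi$ is at most $e^{2\eta r}$. Hence $\Gamma_A$ is $1$-Lipschitz in the supremum norm and $e^{2\eta r}$-Lipschitz in $L^1(\pi)$.

Regard $r\nu$ and $r\bar\lambda$ as functions of $h$. By the choice of representatives, $B_{W_0}$ and $r\nu$ are within $r\gamma e^{-2\eta r}$ in $L^1(\pi)$. Thus, simultaneously for all $A$,
$$
|\Gamma_A(B_{W_0})-\Gamma_A(r\bar\lambda)|\le r\gamma+r\|\bar\lambda-\nu\|_{\mathcal C}.
$$
The definition of $\pi'$ gives the identity
$$
\Psi(W_0)+\Psi(W_1)-\Psi(W)=\big[\Gamma_0(B_{W_0})-\Gamma_0(r\bar\lambda)\big]+\big[\Gamma_{B_{W_1}}(r\bar\lambda)-\Gamma_{B_{W_1}}(B_{W_0})\big].
$$
Apply Lemma 7 conditionally on everything before the summary. The expectation of the right side is at most $4r\gamma=2\gamma|W|$. Summing over the $\log_2K$ internal levels, the left side of (8) is at most
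$$
\frac{\ln N}{\eta K}+\frac\eta8+2\gamma\log_2K\le4\eta .
$$

### G.2 Total cost

By Haussler's bound, a call whose halves have $r$ blocks uses $\Lambda=O(v^*(\eta r+\ln(e/\gamma)))$. There are $K-1$ internal calls, and their values of $r$ sum to $\frac K2\log_2K$. By Lemma 7, whatever the records and weights are, the expected total cost is at most
$$
\mathfrak C=\tilde O(v^2v^*K\gamma^{-4})=\tilde O(v^2v^*\eta^{-6}\ln N).
$$

### G.3 From the records to all pairs

The penalty in a round is determined without that round's draw from $\pi_j$. In computing expected regret, we may therefore replace the loss of the drawn hypothesis by its mean under $\pi_j$.

Having done so, fix the adversary's coins and the coins used for these draws. They are independent of all other randomness, and (8) holds conditionally on them. The stream through block $j$ is now a function of the part of $Y$ published before that block.

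Let $R_i$ consist of the overwrite coins and record times of slot $i$. The variables $R_1,\dots,R_s$ are i.i.d. and independent of $\theta$. We can write $f_{j,i}=\Phi_j(Y,R_i)$, with the same function $\Phi_j$ for every slot. For a fixed transcript $y$, the mean of $\Phi_j(y,R_1)$ is the average all-pairs penalty of block $j$ on the stream determined by $y$.

Let $h^*(y)\in\mathcal C$ minimize the sum of these penalties over the $K$ blocks. Define
$$
\psi(y,R_i)=\frac1K\sum_j\Big[\pi_j\big(\Phi_j(y,R_i)\big)-\Phi_j(y,R_i)\big(h^*(y)\big)\Big],\qquad\bar\psi(y)=\mathbb E\,\psi(y,R_1).
$$
Both functions take values in $[-1,1]$. If $n'$ is the number of rounds in the $K$ blocks, then
$$
\mathbb E\,\mathfrak R_n\le n'\,\mathbb E\,\bar\psi(Y)+K .\tag{9}
$$
Moreover, $\sum_i\omega_i\psi(Y,R_i)$ is at most the regret on the records that appears in (8).

Each $\theta_i$ has mean $1/3$ and variance $4/45$. By Chebyshev's inequality, $\theta$ fails to be regular with probability at most $13/s$. Put $\varphi(y,R_i)=\bar\psi(y)-\psi(y,R_i)$. Then (8) gives
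$$
\mathbb E\,\bar\psi(Y)\le4\eta+\frac{13}s+\sum_i\mathbb E\big[\mathbf 1[\theta\text{ regular}]\,\omega_i\,\varphi(Y,R_i)\big].\tag{10}
$$

Let $Q_\theta$ be the law of $Y$ given $\theta$ and $R_1,\dots,R_s$, and let $\mathcal J_i(\theta)$ be its Fisher information about $\theta_i$. Given the earlier messages, each message has a finite support that does not depend on $\theta$, and its probabilities are smooth in $\theta$. The derivatives of the conditional log-likelihoods are martingale differences, so Fisher information adds over messages.

Scale choices contribute nothing to this sum. Given the earlier messages and the $R_i$, the inputs to SELECT do not depend on $\theta$. Lemma 6(ii) therefore gives
$$
\sum_i\theta_i\mathcal J_i(\theta)\le c\,\mathfrak C/s .\tag{11}
$$

Write $\theta^{i\to t}$ for $\theta$ with its $i$-th coordinate replaced by $t$. The law $Q_{\theta^{i\to0}}$ does not depend on $R_i$, since no point is ever drawn from slot $i$. If $Y$ had this law, $\varphi(Y,R_i)$ would have mean zero given $\theta$. We have $|\varphi|\le2$, and $\omega_i\le4/s$ for regular $\theta$. The sum in (10) is therefore at most
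$$
\frac8s\sum_i\mathbb E\|Q_\theta-Q_{\theta^{i\to0}}\|_1 .
$$

By Cauchy–Schwarz, $\|\partial_{\theta_i}Q_\theta\|_1\le\sqrt{\mathcal J_i(\theta)}$. Since $\theta_i$ has density $1/(2\sqrt t)$ on $(0,1]$,
$$
\mathbb E\|Q_\theta-Q_{\theta^{i\to0}}\|_1\le\mathbb E\int_0^1\sqrt{\mathcal J_i(\theta^{i\to t})}\,dt=2\,\mathbb E\sqrt{\theta_i\mathcal J_i(\theta)}.
$$
By Jensen's inequality and (11), the sum in (10) is at most
$$
16\sqrt{\frac1s\,\mathbb E\sum_i\theta_i\mathcal J_i(\theta)}\le\frac{16\sqrt{c\,\mathfrak C}}s .
$$

This bound holds for every value of the coins we fixed. Substituting into (9) and (10), every adaptive stream satisfies
$$
\mathbb E\,\mathfrak R_n\le n\Big(4\eta+\frac{13+16\sqrt{c\,\mathfrak C}}s\Big)+K .
$$
Since $\eta=\varepsilon/5$, the factor multiplying $n$ is at most $\varepsilon$ once
$$
s\ge\frac{13+16\sqrt{c\,\mathfrak C}}\eta=\tilde O\Big(\frac{v\sqrt{v^*\log N}}{\varepsilon^4}\Big).
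$$
Dividing by $n$ and letting $n\to\infty$ proves the theorem. ∎
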